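# The Round Complexity of Locally Private Hierarchical Heavy Hitters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical heavy hitters (HHH) are defined from the leaves upward: the count that matters at a node depends on which of its descendants were selected. Biswas et al. recently showed that a trusted curator can release them privately with small error. A curator can adapt its queries for free, but under *local* differential privacy every adaptation costs a round of communication with the users. We ask how many rounds are needed, and determine the whole trade-off up to logarithmic factors. With $n$ users, threshold $\tau$ and $r$ rounds, the optimal error on the hierarchy of bit-string prefixes is
$$\tilde\Theta\left(\min\left\{\tau,\ \frac{\sqrt n}{\varepsilon}\Big(\frac n\tau\Big)^{1/(2r)}\right\}\right).$$
For constant $\varepsilon$ and the worst threshold, one, two and three rounds give error about $n^{2/3}$, $n^{3/5}$ and $n^{4/7}$. Error $\tilde O(\sqrt n)$, which takes a single round for the heavy hitters of every level, takes $\Theta(\log n/\log\log n)$ rounds for HHH. Our protocol works on every hierarchy, and our lower bound holds for fully interactive protocols with approximate privacy.

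## 1 Introduction

*Hierarchical heavy hitters* (HHH) [9] summarise data whose domain is a tree. Working upward from the leaves, we select a node if at least $\tau$ items lie below it after discounting those already covered by selected descendants. This discounted number is the node's *residual count*. Ari Biswas, Graham Cormode, Yaron Kanza, Divesh Srivastava, and Zhengyi Zhou [6] began the study of HHH under differential privacy (DP). Their offline algorithm guarantees that selected nodes have residual count at least $\tau-\alpha$, and that all other nodes have residual count at most $\tau+\alpha$. The error $\alpha$ grows only logarithmically with the height of the tree.

That algorithm is as sequential as the definition, since its query at a node depends on the noisy decisions made below. This costs nothing when a curator holds the data. Now consider a phone vendor who wants to know which streets, towns and regions account for crash reports, without collecting anyone's location. Each phone randomises its own answers. Every time the vendor adapts a question to earlier answers, it must wait for the whole fleet to respond again. We therefore ask:

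> *How many rounds of interaction do residual counts need?*

*Unconditional* counts need just one. With $n$ users, a single round estimates the count of every node to within $\tilde O(\sqrt n/\varepsilon)$, and so finds the heavy nodes of every level. However, a residual count is an unconditional count minus up to about $n/\tau$ others, so errors accumulate. We could ask the users about the difference directly, but only after learning which nodes to subtract. That in turn depends on the residual counts of those nodes. We show that this chain of dependencies can be shortened, and we find the price of doing so.

### 1.1 Related work

#### *1.1.1 Private Counting In Hierarchies*

With a curator, thresholding the unconditional counts of a tree has been studied by Badih Ghazi, Pritish Kamath, Ravi Kumar, Pasin Manurangsi, and Kewen Wu [11], and improved in [2, 17, 18]. Biswas et al. [6, Section 3.2] suggest that HHH may be harder than this *heavy node* problem. We prove a polynomial separation between the two in the local model. We make no claim about the central model.

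In the local model, heavy hitters [3, 4, 7] and range counts [10] have one-round protocols with error $\tilde O(\sqrt n/\varepsilon)$. Error $\Omega(\sqrt n)$ is unavoidable even for a single count [5, 8]. We know of no earlier bounds for locally private residual counts. The accumulation of error in residual counts is familiar from non-private streaming [12, 21].

#### *1.1.2 Interaction In Local Privacy*

One round was first separated from two in [16]. Such separations are now known for natural estimation problems [1, 13]. Matthew Joseph, Jieming Mao, and Aaron Roth [15] give an exponential separation between $r$ and $r+1$ rounds for every $r$. They use pointer chasing, and their lower bound is for *sequentially interactive* protocols, in which each user speaks once. *Fully interactive* protocols may return to a user, and are strictly more powerful [14, 15]. Our result gives matching bounds for every number of fully interactive rounds, for a standard data analysis task on a single hierarchy.

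### 1.2 Our results

Throughout, $0<\varepsilon\le1$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in $n$ and in the number of nodes $|\mathcal H|$.

#### *1.2.1 Upper Bound*

On every hierarchy, $r$ rounds achieve error $\tilde O\big(\varepsilon^{-1}\sqrt n\,(n/\tau)^{1/(2r)}\big)$ with pure privacy (**Theorem 3.3.2**). Given public coins, each user sends $O(\log n)$ bits in total. The protocol postpones a node whenever its estimate would require too many subtractions. The minimum count of a postponed node grows by a factor of $(n/\tau)^{1/r}$ per round, so after $r$ rounds none is left.

#### *1.2.2 Lower Bound*

On the prefixes of bit strings of length at least $\log_2(n/\tau)$, every $r$-round protocol has error
$$\Omega\left(\min\left\{\tau,\ \frac{\sqrt n}{\varepsilon\log n}\Big(\frac n\tau\Big)^{1/(2r)}\right\}\right),$$
with a constant independent of $r$ (**Theorem 4.5.2**). Error $\tau$ is trivially achievable, so the two bounds match. To summarize the consequences for constant $\varepsilon$:

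1. On strings of length $\lceil\log_2 n\rceil$, the optimal $r$-round error at the worst threshold is $\tilde\Theta\big(n^{(r+1)/(2r+1)}\big)$. The worst threshold is $\tau=n^{(r+1)/(2r+1)}$, where the two terms of the minimum meet.
2. This error equals $\tilde\Theta(\sqrt n\cdot n^{1/(4r+2)})$. Hence $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient for error $\tilde O(\sqrt n)$.
3. For every fixed $h$, there are hierarchies of height $h$ on which $h$ rounds incur error $\tilde\Omega\big(n^{(h+1)/(2h+1)}\big)$, while $h+1$ rounds achieve $\tilde O(\sqrt n)$ (**Theorem 4.5.3**).

**Section 2** defines the model. **Section 3** gives the protocol, and **Section 4** proves the lower bounds.

## 2 Prelims and Problem Statement

### 2.1 Hierarchies

A hierarchy $\mathcal H$ is a finite rooted tree of height $h$ whose leaf set $\mathcal L$ has at least two elements. Following [6], we write $q\succ p$ if $q$ is a strict descendant of $p$, and $q\succeq p$ to allow $q=p$. We write $\mathcal B_h$ for the hierarchy of prefixes of $h$-bit strings. A dataset is $X=(x_1,\dots,x_n)\in\mathcal L^n$, with $n\ge2$.

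**Definition 2.1.1 (Counts And Cells)** The unconditional count of a node $p$ is $f_X(p):=|\{i:x_i\succeq p\}|$. For $\mathcal S\subseteq\mathcal H$, the *cell* and the *residual count* of $p$ are
$$\mathcal C_{\mathcal S}(p):=\{x\in\mathcal L: x\succeq p,\text{ and no }q\in\mathcal S\text{ has }x\succeq q\succ p\},\qquad F_{X,\mathcal S}(p):=|\{i:x_i\in\mathcal C_{\mathcal S}(p)\}|.$$

### 2.2 Local Differential Privacy Definitions

**Definition 2.2.1 ($r$-Round Local Protocol)** User $i$ holds $x_i$. In each of $r$ rounds, all users simultaneously publish a message from an arbitrary finite alphabet. A message may depend on the user's item and private coins, on public coins, and on all earlier rounds. The output is a function of the transcript and the public coins.

The protocol is *$(\varepsilon,\delta)$-LDP* if the following holds for every user, every value of the public coins, and every way of choosing the other users' messages. For all items $x,x'$ and every set $E$ of transcripts, $\Pr[E\mid x]\le e^\varepsilon\Pr[E\mid x']+\delta$.

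Fix the public coins, and let $T$ be a transcript of at most $r$ rounds. Let $W_i(T\mid x)$ be the probability that user $i$, holding $x$ and shown the other users' messages in $T$, sends its own messages in $T$. By the chain rule,
$$\Pr[T\mid X]=\prod_{i=1}^nW_i(T\mid x_i).\tag{1}$$
We call a protocol *anchored* at a leaf $o$ if $e^{-\varepsilon}W_i(T\mid o)\le W_i(T\mid x)\le e^{\varepsilon}W_i(T\mid o)$ for all $i,T,x$ and all public coins. An $(\varepsilon,0)$-LDP protocol is anchored at every leaf. The next lemma, proved in **Appendix A**, handles $\delta>0$.

**Lemma 2.2.2 (Anchoring)** For every $(\varepsilon,\delta)$-LDP protocol and leaf $o$, there is a protocol anchored at $o$ with the same number of rounds whose output, on every dataset, is within total variation distance $n\delta$ of the original output.

### 2.3 Approximate Hierarchical Heavy Hitters

We use the two-sided coverage condition of [6, Definition 2.3.6].

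**Definition 2.3.1 (Error Of A Protocol)** A set $\mathcal S\subseteq\mathcal H$ is *$(\tau,\alpha)$-valid* for $X$ if $F_{X,\mathcal S}(p)\ge\tau-\alpha$ for all $p\in\mathcal S$, and $F_{X,\mathcal S}(p)\le\tau+\alpha$ for all $p\notin\mathcal S$. A protocol has *error $\alpha$ at threshold $\tau$* if, on every dataset, it outputs a $(\tau,\alpha)$-valid set with probability at least $1-\beta$. Unless stated otherwise, $\beta=1/10$.

The set $\mathcal H$ is always $(\tau,\tau)$-valid. The problem in [6] also asks for count estimates. Our protocol supplies them, and our lower bounds do not need them.

## 3 Hierarchical Heavy Hitters In $r$ Rounds

### 3.1 A Range Oracle

Our only access to the users is a standard combination of random signs, randomised response and dyadic intervals [3, 4, 10]. Order the leaves depth first, so that the leaves below any node form an interval.

**Lemma 3.1.1 (Range Oracle)** Let $\mathcal A\subseteq\mathcal L$ be public and $0<\eta\le1$. There is a one-round $(\eta,0)$-LDP protocol, with one bit per user, that defines an estimate $\hat f(U)$ for every $U\subseteq\mathcal L$. If $U$ is a fixed union of at most $m$ intervals, then with probability at least $1-\beta$,
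$$\Big|\hat f(U)-|\{i:x_i\in\mathcal A\cap U\}|\Big|=O\Big(\eta^{-1}\log|\mathcal H|\sqrt{nm\log(2/\beta)}\Big).$$

*Proof.* There are $D=\lceil\log_2|\mathcal L|\rceil+1$ scales of dyadic intervals. For each user $i$, the public coins choose a uniform scale, and an independent uniform sign $\xi_i(I)$ for each dyadic interval $I$ of that scale. Let $\omega=(e^\eta-1)/(e^\eta+1)\ge\eta/3$. If $x_i\in\mathcal A$, the user publishes $u_i\in\{\pm1\}$ with mean $\omega\,\xi_i(I)$, where $I$ is the interval containing $x_i$. Otherwise $u_i$ is uniform. This is $(\eta,0)$-LDP.

Split the maximal intervals of $U$ canonically into dyadic intervals, which gives at most $2m$ of each scale. Let $\mathcal I_i$ consist of those at user $i$'s scale, and put
$$\hat f(U):=\sum_{i=1}^n\frac D\omega\,u_i\sum_{I\in\mathcal I_i}\xi_i(I).$$
The $n$ terms are independent, and term $i$ has mean $\mathbb 1[x_i\in\mathcal A\cap U]$. Its absolute value is $D/\omega$ times that of a sum of at most $2m$ independent signs, so its sub-Gaussian norm is $O(D\sqrt m/\eta)$. Hoeffding's inequality for sub-Gaussian variables gives the bound. □

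### 3.2 Our Approach

Two attempts come to mind. We could spend one round on each level, asking users who are already covered to drop out. This gives error $\tilde O(\sqrt n/\varepsilon)$ on $\mathcal B_h$, but takes $h+1$ rounds.

Alternatively, we could run the exact algorithm on the answers of a single oracle. A cell with $m$ subtrees removed would seem to have error about $\sqrt{nm}/\varepsilon$. But the removed subtrees were selected using the same noise, so the cell is not a fixed set. A union bound gives only $m\sqrt n/\varepsilon$, which is $n^{3/4}$ at the worst threshold for constant $\varepsilon$.

We collect several independent oracles in each round, and use them one after another in *stages*. Within a stage, a query may remove at most one subtree selected in that stage. This leaves only $|\mathcal H|^2$ possible queries. As in parallel tree contraction [20], a stage can process an entire path, and logarithmically many stages suffice.

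For a set $\mathcal Z$ of nodes, let $\partial_{\mathcal Z}(p)$ be the set of $q\in\mathcal Z$ with $q\succ p$ and no node of $\mathcal Z$ strictly between $q$ and $p$. These nodes have disjoint subtrees.

**Algorithm 1:** Locally Private HHH

**Input:** Threshold $\tau$, privacy parameter $\varepsilon$, rounds $r$, stages per round $s$.

```
1   S := ∅; mark every node undecided
2   for each of the r rounds do
3   |  S0 := S;  A := the leaves not at or below any node of S0
4   |  Collect s independent range oracles for A, with η = ε/(rs)
5   |  for each of these oracles f̂ do                     (one stage)
6   |  |  S1 := S
7   |  |  for each undecided node p, children before parents, do
8   |  |  |  if all children of p are decided, and
    |  |  |     (a) |∂_{S1 \ S0}(p)| ≤ 2^s, and (b) |∂_{S \ S1}(p)| ≤ 1, then
9   |  |  |  |  F̃(p) := f̂( C_{S \ S0}(p) ); mark p decided
10  |  |  |  |  if F̃(p) ≥ τ then add p to S
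11  Output S and the estimates F̃
```

### 3.3 Coverage And Error

Number the stages $1,\dots,rs$.

**Lemma 3.3.1 (Undecided Nodes Are Heavy)** Suppose that every selected node $q$ has $f_X(q)\ge\tau/2$. Then every node $p$ that is undecided after stage $t\ge1$ has $f_X(p)\ge2^{t-1}\tau$.

*Proof.* We use induction on $t$. For $0\le t'<t$, a node selected later than stage $t'$ has count at least $2^{t'-1}\tau$. This is the assumption if $t'=0$, and the inductive hypothesis otherwise.

Counts do not decrease towards the root, so we may assume that all children of $p$ are decided after stage $t$. Then $p$ failed (a) or (b) in that stage. If it failed (b), it has two disjoint subtrees whose roots were selected later than stage $t-1$. Hence $f_X(p)\ge2\cdot2^{t-2}\tau$.

If it failed (a), let $t'\ge t-s$ be the number of stages in earlier rounds. Then $p$ has more than $2^s$ disjoint subtrees whose roots were selected later than stage $t'$. Hence $f_X(p)\ge2^s2^{t'-1}\tau\ge2^{t-1}\tau$. □

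**Theorem 3.3.2 (Upper Bound)** Let $\Gamma:=\log n\cdot\log|\mathcal H|\cdot\sqrt{\log(n|\mathcal H|/\beta)}$. For every hierarchy, every $1\le\tau\le n$ and every $r\ge1$, there is an $r$-round $(\varepsilon,0)$-LDP protocol with failure probability $\beta$ and error
$$O\left(\Gamma\,\frac{\sqrt n}\varepsilon\Big(\frac n\tau\Big)^{1/(2r)}\right).$$
If $r\ge h+1$, the error is $O(\Gamma\sqrt n/\varepsilon)$. Each user sends $O(\log n)$ bits.

*Proof.* Let $r_0=\lceil\log_2(4n/\tau)\rceil$. Since $(n/\tau)^{1/r_0}\le2$, we may assume $r\le r_0$. Run **Algorithm 1** with $s=\lceil r^{-1}\log_2(4n/\tau)\rceil$. Then $rs=O(\log n)$ and $2^s\le8(n/\tau)^{1/r}$. Each user sends $rs$ bits, and privacy follows by basic composition.

**Accuracy.** Suppose line 9 is executed for $p$. All descendants of $p$ are decided, so $\mathcal C_{\mathcal S}(p)$ will not change again. No node at or above $p$ has been selected yet. Hence the queried set $U=\mathcal C_{\mathcal S\setminus\mathcal S_0}(p)$ satisfies $\mathcal A\cap U=\mathcal C_{\mathcal S}(p)$. By (a) and (b), $U$ is a union of at most $2^s+2$ intervals.

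Condition on all oracles used before the current stage. This fixes $\mathcal A$, $\mathcal S_0$ and $\mathcal S_1$, and leaves the coins of the current oracle fresh. The set $U$ is now determined by $p$ and by the at most one node of $\partial_{\mathcal S\setminus\mathcal S_1}(p)$. So it belongs to a fixed family of at most $|\mathcal H|^2$ sets.

Apply **Lemma 3.1.1** with a union bound over these families and over the stages. With probability at least $1-\beta$, every decided node has $|\tilde F(p)-F_{X,\mathcal S}(p)|\le\alpha$, where $\alpha=O(\Gamma\sqrt{n2^s}/\varepsilon)$. Every decided node then satisfies its validity condition.

**Termination.** If $\alpha>\tau/2$, the trivial output $\mathcal H$ proves the theorem. Otherwise each selected node has count at least $\tau-\alpha\ge\tau/2$. By **Lemma 3.3.1**, a node undecided at the end would have count at least $2^{rs-1}\tau\ge2n$, which is impossible.

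**The case $r\ge h+1$.** Use $s=1$ and $\min\{h+1,r_0\}$ rounds. With $r_0$ rounds, the argument above applies. For $h+1$ rounds, note that a node whose descendants were all decided in earlier rounds passes both tests. So every node is decided by round $h+1$. □

> **Remark:** The first oracle has $\mathcal A=\mathcal L$. By itself it estimates every $f_X(p)$ to within $O(\Gamma\sqrt n/\varepsilon)$, and so solves the heavy node problem in one round.

## 4 A Matching Lower Bound

### 4.1 Technical Overview

We build a gadget that passes a mass $\theta$, its *load*, up to its parent, and that hides $\theta$ for $j$ rounds. A single leaf does this for $j=0$.

To gain a round, we use $B$ pairs of *gates*. In each pair a random gate is open, and passes up mass $\theta/B$. The other is closed: it is selected as a hierarchical heavy hitter, and absorbs a much larger random mass $y_b$. Smaller gadgets hide which gate is open until round $j+1$ has been sent. Whatever the protocol asks in that round therefore mixes $\theta$ with the unknown $y_b$.

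To make this precise, we look for a direction $d$ such that changing $(\theta,y)$ to $(\theta+t,y+td)$ barely changes the likelihood of the transcript. Using nuisance parameters this way is the idea behind least favourable directions in statistics [22]. Our direction must depend on the transcript, because the protocol's questions do. We build it from the protocol's own posterior odds for each gate. The effect of the shift on any one user then becomes a martingale with $B$ steps of size $O(\varepsilon/B)$.

A bound on average information would not carry the induction, since a protocol that is sure of a small fraction of the open gates can query just those. We instead prove a constant likelihood ratio outside an event of tiny probability. For this we extend the likelihood to *negative* loads and use convexity.

### 4.2 Transcript Likelihoods

Fix a protocol anchored at $o$, and fix its public coins. Let $Q(T):=\prod_iW_i(T\mid o)$. Transcripts with $Q(T)=0$ never occur, and we ignore them. For leaves $x\ne o$, define
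$$g_{i,T}(x):=\frac{W_i(T\mid x)}{W_i(T\mid o)}-1,\qquad\text{so that}\qquad\|g_{i,T}\|_\infty\le e^\varepsilon-1\le2\varepsilon.$$
For any real vector $\mu$ indexed by $\mathcal L\setminus\{o\}$, put
$$P_\mu(T):=Q(T)\prod_{i=1}^n\big(1+\langle\mu,g_{i,T}\rangle\big).\tag{2}$$
Suppose $\mu\ge0$ and $\|\mu\|_1\le1$. *Sampling from $\mu$* means drawing the $n$ items independently, with mass $\mu(x)$ on each $x\neq o$ and the remaining mass on $o$. By (1), $P_\mu$ is then the law of the transcript.

**Lemma 4.2.1 (Signed Masses)** If $\|\mu\|_1\le1/4$, every factor $1+\langle\mu,g_{i,T}\rangle$ is at least $1/2$. Moreover $P_\mu$ is a probability distribution on transcripts of any given length, even if $\mu$ has negative entries.

*Proof.* The first claim follows from $\|g_{i,T}\|_\infty\le2$. The sum $\sum_TP_\mu(T)$ is a polynomial in $\mu$. It equals $1$ on a set with nonempty interior, and hence everywhere. □

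**Lemma 4.2.2 (The Last Message)** Let $T$ have $j+1$ rounds, let $T'$ be its first $j$ rounds, and let $u$ be user $i$'s last message. Then $g_{i,T}$ depends only on $(T',u)$. There is a distribution $\nu_i(\cdot\mid T')$ such that $\Pr[u\mid T']\le e^2\nu_i(u\mid T')$ when sampling from any $\mu$.

*Proof.* The messages of a round are simultaneous, so $W_i(T\mid x)$ depends only on $(T',u)$ and $x$. Given $T'$ and $x_i=x$, the message $u$ has probability $W_i(T\mid x)/W_i(T'\mid x)$. By anchoring, this is at most $e^{2\varepsilon}$ times $\nu_i(u\mid T'):=W_i(T\mid o)/W_i(T'\mid o)$. Average over $x$. □

### 4.3 The Hard Instance

Assume $n$ is large, and let $L:=5\ln n$. Let $B$ be a power of two, and let $\phi\ge1/n$ and $a>0$ satisfy
$$a\le\phi/5,\qquad(8B)^r\phi\le1/16,\qquad B\ge10^7L^2\max\{1,\varepsilon^2na^2\}.\tag{3}$$

**Definition 4.3.1 (Gadgets)** The tree $G_0$ is a single leaf. The tree $G_{j+1}$ starts with a complete binary tree that has $2B$ bottom nodes. These are the *gates* $(b,c)$, for $b\in\{1,\dots,B\}$ and $c\in\{0,1\}$. Below each gate we attach

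```
gate ─┬─ payload (a copy of G_j)
      └─ trigger ─┬─ control (a copy of G_j)
                  └─ ballast (a leaf)
```

The root of the hierarchy $\mathcal K$ has two children. One is the leaf $o$. The other is a trigger $t^\star$, with its own ballast, whose control is $G_r$.

The tree $G_r$ is binary, of height $r\log_2(8B)$. So $\mathcal K$ has height at most $\log_2(1/\phi)$, at most $n$ nodes, and at most $(8B)^r+1\le1/(8\phi)$ leaves other than $o$.

**Definition 4.3.2 (Loads)** Every copy of $G_j$ with $j\ge1$ has its own *bits* $\sigma_1,\dots,\sigma_B$ and *weights* $y_1,\dots,y_B$. Bits are uniform in $\{0,1\}$. Weights are Gaussian with mean $3a$ and variance $a^2/(8L)$, conditioned to lie in $[2a,4a]$. All these variables are independent.

Every ballast has mass $\phi-a$. A copy receives a load $\theta\in[0,4a]$ as follows.

- A copy of $G_0$ puts mass $\theta$ on its leaf.
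- In a copy of $G_{j+1}$, gate $(b,\sigma_b)$ is *open*. Its payload has load $\theta/B$ and its control has load $2a$.
- Gate $(b,1-\sigma_b)$ is *closed*. Its payload has load $y_b$ and its control has load $0$.

Every leaf other than $o$ has mass in $[0,\phi]$, so these masses sum to at most $1/8$. The mass vector of a copy $G$ is affine in its load $\theta$. Its slope $v_G$ is a probability vector that depends only on the bits within $G$. Indeed, $v_G$ is a point mass for a leaf, and otherwise it is the average of the slopes of the $B$ open payloads.

We view $\mathcal K$ as part of $\mathcal B_h$, for any $h\ge\log_2(1/\phi)$, by reading its nodes as prefixes and padding items with zeros.

**Lemma 4.3.3 (The Output Is Forced)** Suppose $na^2\ge5\phi L$. Give $G_r$ load $\theta\in\{0,2a\}$, fix all bits and weights, and sample $X$. With probability at least $19/20$, every $(n\phi,na/2)$-valid subset of $\mathcal B_h$ contains $t^\star$ if $\theta=2a$, and omits $t^\star$ if $\theta=0$.

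*Proof.* Let $\mathcal S^\star$ consist of the closed gates and the triggers whose control has load $2a$. We compute the masses of the cells with respect to $\mathcal S^\star$. We claim that the cell of the root of each copy has mass equal to the copy's load. This is clear for $G_0$. If it holds for $G_j$, then in a copy of $G_{j+1}$ with load $\theta'$:

- a trigger has cell mass $\phi+a$ if it is in $\mathcal S^\star$, and $\phi-a$ otherwise;
- a closed gate has cell mass $y_b+\phi-a\ge\phi+a$;
- an open gate has cell mass $\theta'/B$;
- a node above the gates has cell mass $\theta'/B$ times the number of open gates below it.

This proves the claim. The first item also applies to $t^\star$. Since $4a\le\phi-a$, each node at or below $t^\star$ has cell mass at least $\phi+a$ if it is in $\mathcal S^\star$, and at most $\phi-a$ otherwise.

By Chernoff bounds, the corresponding counts are all above $n\phi+na/2$ and below $n\phi-na/2$ respectively, except with probability $n\exp(-na^2/(12\phi))\le1/20$. On this event, padding nodes below $t^\star$ are too light to be selected. Induction from the leaves then shows that every valid set agrees with $\mathcal S^\star$ at and below $t^\star$. □

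### 4.4 Each Level Hides Its Load For One More Round

Fix an $r$-round protocol on $\mathcal K$ anchored at $o$, and fix its public coins.

**Lemma 4.4.1 (Hiding)** Let $0\le j\le r$, and let $G$ be a copy of $G_j$ in $\mathcal K$. Fix arbitrary masses in $[0,\phi]$ on the leaves outside $G$ other than $o$. Let $\Pr_\theta$ denote the experiment that draws all variables within $G$, gives $G$ load $\theta$, samples the items, and runs the protocol.

Let $T$ be the first $j$ rounds, and let $\Sigma$ be all the bits within $G$, including those of nested copies. For all $\theta,\theta'\in[0,4a]$ and every event $E$ determined by $(T,\Sigma)$,
$$\Pr_\theta[E]\le2\Pr_{\theta'}[E]+\gamma_j,\qquad\text{where }\gamma_j:=(31B)^jn^{-4}.$$

> **Remark:** The event may depend on all the bits, though not on the weights. Thus the load stays hidden from an observer who learns every cell after round $j$. The induction needs this stronger statement.

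*Proof.* For $j=0$ the pair $(T,\Sigma)$ is empty, and there is nothing to prove. Assume the lemma for some $j<r$, and let $G$ be a copy of $G_{j+1}$. Now $T$ has $j+1$ rounds. Let $T'$ be the first $j$ of them.

Write $\sigma$ and $y$ for the bits and weights of $G$ itself. Write $\Sigma'$ and $Y'$ for all bits and weights within its $4B$ payloads and controls. Fix $\theta$ and $\theta'$. Unmarked probabilities and expectations refer to $\Pr_\theta$.

**Step 1: The gates are uncertain after $j$ rounds.** Let $\mathcal F_b$ be generated by $(T',\Sigma',\sigma_1,\dots,\sigma_b)$, and put
$$p_{b,c}:=\Pr[\sigma_b=c\mid\mathcal F_{b-1}].$$
Call $b$ *balanced* if $p_{b,0},p_{b,1}\ge1/34$.

Let $A$ be an event in $\mathcal F_{b-1}$. Fix $y$ and all coordinates of $\sigma$ except $\sigma_b$. Flipping $\sigma_b$ changes the loads of four copies of $G_j$, all within $[0,4a]$. Make these changes one at a time.

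For each change, condition also on the variables of the other $4B-1$ copies. All masses outside the changing copy are then fixed, and $A$ is determined by $T'$ and the bits of that copy. So the inductive hypothesis applies. Averaging and chaining the four inequalities gives, for each $c$,
$$\Pr[A\mid\sigma_b\ne c]\le16\Pr[A\mid\sigma_b=c]+15\gamma_j.$$
Take $A=\{p_{b,c}<1/34\}$. Since $\sigma_b$ is uniform,
$$\tfrac{33}{34}\Pr[A]\le\Pr[A,\ \sigma_b\ne c]\le16\Pr[A,\ \sigma_b=c]+\tfrac{15}2\gamma_j\le\tfrac{16}{34}\Pr[A]+\tfrac{15}2\gamma_j.$$
Hence $\Pr[A]\le15\gamma_j$. A union bound over $b$ and $c$ gives
$$\Pr[\text{some }b\text{ is not balanced}]\le30B\gamma_j.\tag{4}$$

**Step 2: A direction that no user notices.** Let $v_{b,c}$ be the slope of the payload of gate $(b,c)$. It is determined by $\Sigma'$. Define
$$d_b:=\begin{cases}-\dfrac{p_{b,1-\sigma_b}}{B\,p_{b,\sigma_b}}&\text{if }b\text{ is balanced,}\\[2mm]0&\text{otherwise,}\end{cases}\qquad z_b:=\frac1Bv_{b,\sigma_b}+d_b\,v_{b,1-\sigma_b},\qquad z:=\sum_{b=1}^Bz_b.$$
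Then $|d_b|\le33/B$ and $\|z_b\|_1\le34/B$. Both $d$ and $z$ are functions of $(T',\Sigma)$ alone.

Write $\mu(\theta,y)$ for the full mass vector, suppressing $\Sigma$ and $Y'$, and extend it affinely to all real arguments. By **Definition 4.3.2**,
$$\mu(\theta+t,\ y+td)=\mu(\theta,y)+tz.\tag{5}$$

Whether $b$ is balanced is determined by $\mathcal F_{b-1}$. When it is balanced,
$$\mathbb E[z_b\mid\mathcal F_{b-1}]=\frac1B\sum_{c\in\{0,1\}}\big(p_{b,c}\,v_{b,c}-p_{b,1-c}\,v_{b,1-c}\big)=0.$$
So $\bar z:=\sum_{b\text{ balanced}}z_b$ is a sum of martingale differences. Let $g$ be any vector determined by $\mathcal F_0$ with $\|g\|_\infty\le2\varepsilon$. The increments of $\langle\bar z,g\rangle$ are at most $68\varepsilon/B$ in absolute value. With $w:=100\varepsilon\sqrt{L/B}$, Azuma's inequality gives
$$\Pr\big[|\langle\bar z,g\rangle|>w\mid\mathcal F_0\big]\le2e^{-L}.$$

The vector $g_{i,T}$ also depends on user $i$'s last message $u$, so write it as $g_{i,T',u}$. Condition on $T'$ and on all bits and weights, which fixes $\bar z$, and apply **Lemma 4.2.2**. This gives
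$$\Pr\big[|\langle\bar z,g_{i,T}\rangle|>w\big]\le e^2\,\mathbb E\sum_u\nu_i(u\mid T')\,\mathbb 1\big[|\langle\bar z,g_{i,T',u}\rangle|>w\big]\le2e^2e^{-L}.\tag{6}$$
The last step applies Azuma's bound separately for each fixed $u$.

Call an outcome *good* if every $b$ is balanced, $|\langle z,g_{i,T}\rangle|\le w$ for every $i$, and $|y_b-3a|\le a/2$ for every $b$. Each weight violates the last condition with probability at most $2e^{-L}$. Since $z=\bar z$ when every $b$ is balanced, (4) and (6) give
$$\Pr[\text{not good}]\le30B\gamma_j+(15n+2B)e^{-L}.\tag{7}$$

**Step 3: Shifting the load.** Let $\rho$ be the joint density of $y$. For $|t|\le16La$, define
$$\Lambda(t):=\frac{\rho(y+td)\;P_{\mu(\theta+t,\,y+td)}(T)}{\rho(y)\;P_{\mu(\theta,y)}(T)}.$$
For every $\tilde y$ in the support of $\rho$, we have $\|\mu(\theta+t,\tilde y)\|_1\le1/8+|t|\le1/4$ by (3). So **Lemma 4.2.1** applies, even when $\theta+t<0$. In particular $\Lambda(t)\ge0$.

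For fixed $(T,\Sigma)$, the vector $d$ is constant. We may therefore substitute $\tilde y=y+td$ in the integral over $y$. For every event $E$ determined by $(T,\Sigma)$, this gives
$$\mathbb E\big[\Lambda(t)\mathbb 1_E\big]=\mathbb E_{\Sigma,Y'}\sum_T\mathbb 1_E(T,\Sigma)\int\rho(\tilde y)\,P_{\mu(\theta+t,\tilde y)}(T)\,\mathrm d\tilde y.$$
Put $\Delta:=\theta'-\theta$, so that $|\Delta|\le4a$. We obtain
$$\mathbb E[\Lambda(t)]=1\ \text{ for all }|t|\le16La,\qquad\mathbb E\big[\Lambda(\Delta)\mathbb 1_E\big]=\Pr_{\theta'}[E].\tag{8}$$

**Step 4: The shift rarely loses likelihood.** Fix a good outcome. For $|t|\le16La$ we have $|td_b|\le528La/B<a/2$, so $y+td$ stays inside the support of $\rho$. Hence $\ell:=\ln\Lambda$ is smooth on this interval. By (2), (5) and **Lemma 4.2.1**,
$$-\ell''(t)=\sum_{i=1}^n\frac{\langle z,g_{i,T}\rangle^2}{\big(1+\langle\mu(\theta,y)+tz,\ g_{i,T}\rangle\big)^2}+\frac{8L}{a^2}\|d\|_2^2\ \le\ 4nw^2+\frac{8712\,L}{Ba^2}.$$
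The right side is at most $5\cdot10^4L\max\{1,\varepsilon^2na^2\}/(Ba^2)$. By (3), this is at most $\kappa:=1/(200La^2)$.

Therefore $\ell(t)+\kappa t^2/2$ is convex, and it vanishes at $0$. Let $\lambda:=4L$. The point $0$ is the average of $\Delta$ and $-\lambda\Delta$ with weights $\lambda/(1+\lambda)$ and $1/(1+\lambda)$. Convexity gives
$$\ell(\Delta)\ \ge\ -\frac{\ell(-\lambda\Delta)}\lambda-\frac{\kappa\Delta^2(1+\lambda)}2\ \ge\ -\frac{\ell(-\lambda\Delta)}{4L}-\frac15.$$

By (8) and Markov's inequality, $\Lambda(-\lambda\Delta)\le e^L$ except with probability $e^{-L}$. On a good outcome where this holds, $\ell(\Delta)\ge-9/20$, so $\Lambda(\Delta)\ge1/2$. Combining this with (7) and (8),
$$\Pr_\theta[E]\le2\Pr_{\theta'}[E]+30B\gamma_j+(15n+2B+1)e^{-L}.$$
Since $18\le B\le n$, the last term is at most $18n^{-4}\le B\gamma_j$. This completes the induction. □

**Corollary 4.4.1.1 (No Test For The Load)** Assume (3), and let $\delta\le1/(20n)$. No $r$-round $(\varepsilon,\delta)$-LDP protocol on $\mathcal K$ identifies the load $\theta$ of $G_r$ with probability at least $17/20$ for both $\theta=0$ and $\theta=2a$.

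*Proof.* Otherwise, by **Lemma 2.2.2**, an anchored protocol succeeds with probability at least $4/5$ in both cases. Apply **Lemma 4.4.1** to the event that it answers $2a$, and average over the public coins. This gives $4/5\le2/5+\gamma_r$. But $\gamma_r\le(8B)^{2r}n^{-4}\le n^{-2}$, a contradiction. □

### 4.5 The Full Proof Of The Lower Bound

Small parameters are covered by the known bound for a single count [5, 8, 14]. We include a proof for our model in **Appendix B**.

**Lemma 4.5.1 (One Count)** Let $C_0\le\tau\le n/C_0$ for a large absolute constant $C_0$, and let $\delta\le1/(20n)$. Every $(\varepsilon,\delta)$-LDP protocol has error at least $\frac1{16}\min\{\tau,\sqrt n/\varepsilon\}$ at threshold $\tau$.

**Theorem 4.5.2 (Lower Bound)** There are absolute constants $c_0,C_0>0$ such that the following holds. Let $r\ge1$, $0<\varepsilon\le1$, $\delta\le1/(20n)$, $C_0\le\tau\le n/C_0$ and $h\ge\log_2(n/\tau)$. If an $r$-round $(\varepsilon,\delta)$-LDP protocol on $\mathcal B_h$ has error $\alpha$ at threshold $\tau$, then
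$$\alpha\ge c_0\min\left\{\tau,\ \frac{\sqrt n}{\varepsilon\log n}\Big(\frac n\tau\Big)^{1/(2r)}\right\}.$$

*Proof.* Note that $n\ge C_0^2$ is large. If $\tau\le\sqrt n$ or $(n/\tau)^{1/r}\le256\cdot10^7L^2$, the claim follows from **Lemma 4.5.1**. Assume that neither holds.

Let $\phi=\tau/n$, and let $B$ be the largest power of two with $(8B)^r\phi\le1/16$. Then $B\ge(n/\tau)^{1/r}/256\ge10^7L^2$. Set
$$a:=\min\left\{\frac\phi5,\ \frac1\varepsilon\sqrt{\frac B{10^7L^2n}}\right\},$$
so that (3) holds. We also have $na^2\ge5\phi L$. If $a=\phi/5$, this says $\tau\ge125L$, which follows from $\tau>\sqrt n$. Otherwise $na^2\ge1$, while $\phi\le1/(128B)$.

Suppose $\alpha\le na/2$. Run the protocol on the padded items, and answer $2a$ exactly when $t^\star$ is selected. By **Lemma 4.3.3**, the answer is correct with probability at least $9/10-1/20$. This contradicts **Corollary 4.4.1.1**. Hence $\alpha>na/2$, which gives the stated bound. □

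Finally, the same gadget shows that on some trees no round of the level-by-level protocol can be spared.

**Theorem 4.5.3 (One Round Per Level)** Fix $h\ge1$, let $n$ be sufficiently large, and let $\delta\le1/(20n)$. There are a hierarchy of height $h$ with at most $n$ nodes, and a threshold, for which every $h$-round $(1,\delta)$-LDP protocol has error $\Omega_h\big(n^{(h+1)/(2h+1)}/\log n\big)$. With $h+1$ rounds, error $\tilde O(\sqrt n)$ is achievable.

*Proof.* The last claim is **Theorem 3.3.2**. For the first, take $r=h$, and let $B$ be the least power of two with $B^{2h+1}\ge10^7L^2n$. Put $\phi=1/(16(8B)^h)$ and $a=\phi/5$. Then (3) holds with $\varepsilon=1$, and $na=\Omega_h\big(n^{(h+1)/(2h+1)}/\log n\big)$.

Form a tree whose root is the copy $G_h$, and in which the children of each copy are its $2B$ payloads. Add $o$ as one more child of the root. This tree has height $h$, and its leaves are leaves of $\mathcal K$. A protocol for it runs on $\mathcal K$ if users holding any other leaf act as though they held $o$.

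Give $G_h$ load $\theta\in\{0,2a\}$. Let $\mathcal S^\star$ consist of $o$, the payloads of closed gates, and the root if $\theta=2a$. By induction, the cell mass of every node other than $o$ equals its load. So cell masses are at least $2a$ in $\mathcal S^\star$, and at most $4a/B$ outside it.

By Chernoff bounds, with probability at least $19/20$ the corresponding counts are all above $3na/2$ and below $na/2$ respectively. Then $\mathcal S^\star$ is the only $(na,na/2)$-valid set. A protocol with error $na/2$ at threshold $na$ would therefore reveal $\theta$ through its decision at the root. This contradicts **Corollary 4.4.1.1**. □

## A Approximate Privacy

We use the following consequence of a theorem of Xin Lyu [19, Theorem 3]. Let $M^0,M^1$ be $(\varepsilon,\delta)$-indistinguishable interactive systems with finite alphabets and finitely many rounds. Then there are systems $E^0,E^1$, and $(\varepsilon,0)$-indistinguishable systems $N^0,N^1$, such that $M^c$ behaves as the mixture $\delta E^c+(1-\delta)N^c$ against every adversary, for $c\in\{0,1\}$.

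*Proof of Lemma 2.2.2.* Fix the public coins, a user, and a leaf $x\ne o$. Let $M^0$ and $M^1$ be the user's strategies on $o$ and on $x$. Replace the strategy on $x$ by $\delta E^0+(1-\delta)N^1$, and leave the strategy on $o$ unchanged.

The likelihoods of the new strategy are within a factor $e^{\pm\varepsilon}$ of those of $M^0=\delta E^0+(1-\delta)N^0$. Making this replacement for all users and leaves therefore gives an anchored protocol. Each user's old and new strategies can be coupled to agree with probability at least $1-\delta$. A union bound over the users finishes the proof. □

## B The Bound For A Single Count

*Proof of Lemma 4.5.1.* Let $\phi=\tau/n$ and $a=\frac18\min\{\phi,1/(\varepsilon\sqrt n)\}$. Suppose the error is at most $na/2$. Sample the items with mass $\phi\pm a$ on a leaf $x$, and the rest on another leaf $o$.

By Chebyshev's inequality, $f_X(x)$ deviates from its mean by $na/2$ or more with probability at most $8\tau/(na)^2\le512/C_0\le1/20$. So after anchoring, the decision at $x$ identifies the sign with probability at least $4/5$. For some value of the public coins, the two transcript laws $P_+$ and $P_-$ are then at total variation distance at least $3/5$.

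Let $P$ be the transcript law for mass $\phi$, and put $t_i=a\,g_{i,T}(x)/(1+\phi\,g_{i,T}(x))$. Then $|t_i|\le4\varepsilon a$, and by (2),
$$H:=\sum_T\sqrt{P_+(T)P_-(T)}=\sum_TP(T)\prod_{i=1}^n\sqrt{1-t_i^2}\ \ge\ (1-16\varepsilon^2a^2)^{n/2}.$$
The total variation distance is at most $\sqrt{1-H^2}\le4\varepsilon a\sqrt n\le1/2$, a contradiction. □

## References

[1] J. Acharya, C. Canonne, Z. Sun, H. Tyagi. The role of interactivity in structured estimation. COLT 2022.

[2] E. Bao, G. Cormode, X. Xiao, T. Yu. BetweenCut: Private heavy-node classification with doubly logarithmic error in tree height. arXiv:2610.10075.

[3] R. Bassily, K. Nissim, U. Stemmer, A. Thakurta. Practical locally private heavy hitters. NeurIPS 2017.

[4] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. STOC 2015.

[5] A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: Simultaneously solving how and what. CRYPTO 2008.

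[6] A. Biswas, G. Cormode, Y. Kanza, D. Srivastava, Z. Zhou. Differentially private hierarchical heavy hitters. arXiv, June 2026 (corrected version of the PODS 2025 paper).

[7] M. Bun, J. Nelson, U. Stemmer. Heavy hitters and the structure of local privacy. PODS 2018.

[8] T-H. H. Chan, E. Shi, D. Song. Optimal lower bound for differentially private multi-party aggregation. ESA 2012.

[9] G. Cormode, F. Korn, S. Muthukrishnan, D. Srivastava. Finding hierarchical heavy hitters in data streams. VLDB 2003.

[10] G. Cormode, T. Kulkarni, D. Srivastava. Answering range queries under local differential privacy. PVLDB 2019.

[11] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, K. Wu. On differentially private counting on trees. ICALP 2023.

[12] J. Hershberger, N. Shrivastava, S. Suri, C. Tóth. Space complexity of hierarchical heavy hitters in multi-dimensional data streams. PODS 2005.

[13] Y. Issartel. Functional estimation under local differential privacy: General lower bounds and applications to entropy and power sums. arXiv:2611.25063.

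[14] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS 2019.

[15] M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. SODA 2020.

[16] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.

[17] C. J. Lebeda, D. Erb, T. Cebere, A. Bellet. Lumberjack: Better differentially private random forests through heavy hitter detection in trees. arXiv:2605.22756.

[18] C. J. Lebeda, H. Wu. Hierarchies for free: Optimal pure-DP heavy hitters on trees. arXiv:2612.48697.

[19] X. Lyu. Composition theorems for interactive differential privacy. NeurIPS 2022. arXiv:2207.09397.

[20] G. Miller, J. Reif. Parallel tree contraction and its application. FOCS 1985.

[21] M. Mitzenmacher, T. Steinke, J. Thaler. Hierarchical heavy hitters with the Space Saving algorithm. ALENEX 2012.

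[22] C. Stein. Efficient nonparametric testing and estimation. Third Berkeley Symposium, 1956.
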